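# Correlated fits to skewed data in high dimension: What they estimate and how to correct them, with application to power spectra and covariance structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models are commonly fitted to the average of $n$ records, each consisting of $K$ numbers, with the inverse sample covariance matrix as weight. For skewed data such fits are generally biased. We determine the bias when $K$ may be as large as any fixed fraction of $n$ below one. We assume independent, identically distributed records whose one-dimensional projections obey uniform moment and small-ball bounds. No independence or symmetry is assumed within a record.

We prove that a linear fit with a fixed number of parameters follows, to within a bounded number of ideal error-bars, the center of a Student distribution with $n-K$ degrees of freedom fitted to the law of the records. For exchangeable spectra, and for second moments of elliptical signals, this center is a multiple of the mean, so to this accuracy only the amplitude is biased. In the elliptical case we give the factor.

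Weighting each record with the covariance of the others is known to remove the bias. For linear models we prove that this estimator is asymptotically normal in the whole range of $K$, that its variance is at most $1+CK/n$ times the ideal one, and that explicit error-bars are consistent. We also give a goodness-of-fit test, valid when the number of residual degrees of freedom is proportional to $n$.

## I. Introduction

Power spectra, correlation functions and covariance matrices are usually measured by averaging $n$ independent records, and a model is then fitted to the average. If the $K$ values in a record are correlated, the standard weight is the inverse of their sample covariance matrix. This procedure is known as a correlated fit [1], as optimal minimum distance [2], and as the asymptotically distribution-free method [3].

Weights taken from the data cause bias. Nørrelykke and Flyvbjerg [4] worked this out for independent, gamma-distributed spectral values. Weighting by the experimental average multiplies the fitted amplitude by $(n-2)/n$ and leaves the shape alone. With a full weight matrix the effect can be much larger. Altonji and Segal [5] found in simulations that fitted variances come out far too small, and that equal weights usually do better. A related effect occurs for data with a common normalization error [6]. We ask what the bias of a correlated fit is, when it is confined to the amplitude, and how to fit without it and still obtain valid error-bars.

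For fixed $K$ the bias is known to order $1/n$ [7]. Normal limits for the ordinary fit have been proved when $K^3/n\to0$ [8], and under a leverage condition that forces $K^2/n\to0$ [9]. Sample splitting with sparse weights reaches larger $K$ [10].

For $K$ proportional to $n$, the distributional results we know for such fits and their test statistics need special structure. The records are Gaussian [11], have independent components [12], are elliptical [13], or are symmetric under reflection [14]. Random-matrix theory without independence usually assumes that quadratic forms concentrate [15]. Records made of squares and products of a signal with fluctuating intensity have none of these properties. Related limit theorems exist for treatment effects, with a known covariance of the regressors [16] or with Gaussian regressors [17]. Moment estimators for high-dimensional covariance models are studied in [18].

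Here we assume only bounds on one-dimensional projections. Theorem 1 identifies what the ordinary fit estimates, and Corollary 1 gives the Altonji–Segal bias for elliptical signals. Theorem 2 gives a normal limit and error-bars for an unbiased fit, and Theorem 3 gives a test of the model. The estimator in Theorem 2 is not new: it is the leave-one-out form [19] of a proposal in [5]. The matrix equation behind Theorem 1 has appeared for random row sampling, with sample size at least of order $K\log K$ [20].

The main text states the results. The appendices prove them.

## II. Records and models

The records $Y_1,\dots,Y_n\in\mathbb R^K$ are independent copies of a vector $Y$ with mean $\mu$ and invertible covariance matrix $\Sigma$. Brackets denote expectation values. Put

$$
\bar Y=\frac1n\sum_iY_i,\qquad S=\frac1n\sum_i(Y_i-\bar Y)(Y_i-\bar Y)^T,\qquad \chi^2(f)=n(\bar Y-f)^TS^{-1}(\bar Y-f). \tag{1}
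$$

A linear model states that $\mu=A\theta$, where $A$ is a known $K\times m$ matrix of rank $m$. Minimizing $\chi^2(A\theta)$ gives the ordinary fit

$$
\hat\theta=(A^TS^{-1}A)^{-1}A^TS^{-1}\bar Y. \tag{2}
$$

The *ideal* fit uses the unknown $\Sigma$ in place of $S$. Its covariance is $\mathcal I^{-1}/n$, where $\mathcal I=A^T\Sigma^{-1}A$. We measure parameters in the norm $|\theta|_{\mathcal I}=(\theta^T\mathcal I\theta)^{1/2}$, in which an ideal error-bar has length $n^{-1/2}$.

## III. Statistical properties of the records

Write $\|Z\|_q=\langle|Z|^q\rangle^{1/q}$. We assume that there are positive constants $L_q,L,\gamma,\eta$ such that every affine function $h=a_0+a^TY$ with $\|h\|_2=1$ satisfies

- **(H1)** $\|h\|_q\le L_q$ for every $q\ge2$;
- **(H2)** $\Pr(|h|\le\epsilon)\le L\epsilon^\gamma$ for every $\epsilon>0$;

and such that

- **(H3)** $K\le(1-\eta)n$.

The law of $Y$, the matrix $A$ and the number $K$ may all change with $n$. No condition is placed on the eigenvalues of $\Sigma$ beyond invertibility.

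All statements are for sufficiently large $n$. For random $Z$, the notation $Z=O(s)$ means that for each $q$ we have $\|Z\|_q\le C_qs$ once $n\ge n_q$. These constants, and the positive constants $C$ and $c$, depend only on the constants in (H1)–(H3) unless we say otherwise.

### A. Scope of the assumptions

Carbery and Wright [21] proved that every polynomial $h$ of degree at most $k$ in a log-concave random vector, normalized by $\|h\|_2=1$, satisfies (H1) and (H2) with $\gamma=1/k$. The constants depend only on $k$ and $q$.

So the assumptions hold whenever the entries of $Y$ are polynomials of bounded degree in such a vector and $\Sigma$ is invertible. This covers periodograms with any window, cross-spectra, and second or higher moments of Gaussian signals with any correlations. It still covers them after multiplication by an independent log-concave gain that varies between records.

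## IV. Least-squares fitting with the sample covariance as weight

### A. Analytical result for the bias

Let $\nu=n-K$. Define a center $\mu_\nu$ and a positive definite matrix $\Sigma_\nu$ by

$$
\langle w\,(Y-\mu_\nu)\rangle=0,\qquad \langle w\,(Y-\mu_\nu)(Y-\mu_\nu)^T\rangle=\Sigma_\nu,\qquad w=\frac{n}{\nu+\delta^2(Y)}, \tag{3}
$$

where $\delta^2(f)=(f-\mu_\nu)^T\Sigma_\nu^{-1}(f-\mu_\nu)$. These are the likelihood equations for fitting a multivariate Student distribution with $\nu$ degrees of freedom to the law of $Y$ [22].

**Theorem 1.** *Assume (H1)–(H3). Equation (3) has a unique solution, and for every non-random $f\in\mathbb R^K$,*

$$
1+\frac{\chi^2(f)}n=\frac n{\nu-1}\,\bigl[1+\delta^2(f)\bigr]\,\bigl[1+O(n^{-1/2})\bigr]. \tag{4}
$$

*If $\mu=A\theta$, then, with constants that also depend on $m$,*

$$
|\hat\theta-\theta_\nu|_{\mathcal I}=O(n^{-1/2}),\qquad \theta_\nu=(A^T\Sigma_\nu^{-1}A)^{-1}A^T\Sigma_\nu^{-1}\mu_\nu. \tag{5}
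$$

The proof is in Appendix B. Thus the correlated fit is a fit to $\mu_\nu$ rather than to $\mu$. A record that lies far out inflates $S$ in its own direction and thereby lowers its own weight, and Eq. (3) is the self-consistent form of this effect. Equation (4) involves no model, so it also describes the cost function of a nonlinear fit, point by point.

### B. When only the amplitude is biased

Suppose that a group of invertible linear maps preserves the law of $Y$, and that the only vectors fixed by the group are the multiples of $\mu$. By uniqueness in Theorem 1, the group fixes $\mu_\nu$. Hence

$$
\mu_\nu=\alpha\mu,\qquad\theta_\nu=\alpha\theta, \tag{6}
$$

with one number $\alpha$ that is the same for every correct linear model.

#### 1. Results for power spectra

Let the spectral values be $Y_f=P_fZ_f$, with $P_f>0$ and exchangeable $Z_f$ of mean one. An example is independent exponential variables times a common random gain. Permuting the $Z_f$ gives the required group, so Eq. (6) holds under (H1)–(H3).

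For independent exponentials, a formal expansion of Eq. (3) gives $\mu_\nu-\mu\approx-\langle(Y-\mu)\delta^2\rangle/n\approx-2\mu/n$, the value found in [4]. This is only a consistency check, since that shift lies within the error term of Eq. (5).

#### 2. Results for covariance structures

Let $\xi=\sqrt{pr}\,R^{1/2}U$ be an elliptical signal with $p\ge2$ channels and covariance matrix $R$. Here $U$ is uniform on the unit sphere. The intensity $r\ge0$ is independent of $U$, with mean one and variance $\sigma_r^2$. Let $Y$ consist of the $K=p(p+1)/2$ distinct entries of $\xi\xi^T$. Conditions (H1) and (H2) hold, for example, whenever $r$ has a log-concave density (Appendix C).

**Corollary 1.** *For these records assume (H1)–(H3) and $\mu=A\theta$, with $m$ fixed. Then $|\hat\theta-\alpha_0\theta|_{\mathcal I}=O(n^{-1/2})$, where*

$$
\alpha_0=\frac{\langle r/(1+gr^2)\rangle}{\langle 1/(1+gr^2)\rangle}<1,\qquad\text{and $g>0$ solves}\quad\Bigl\langle\frac{gr^2}{1+gr^2}\Bigr\rangle=\frac Kn. \tag{7}
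$$

*Moreover $|\theta|_{\mathcal I}=1/\sigma_r$, and as $\sigma_r\to0$,*

$$
1-\alpha_0=\frac{2K}{n}\,\sigma_r^2\,[1+O(\sigma_r)]. \tag{8}
$$

For Gaussian signals $\sigma_r^2=2/p$. The relative bias is then about $-2p/n$, which is about $\sqrt{2p^3/n}$ ideal error-bars. It dominates the noise whenever $n\ll p^3$. For exponentially distributed $r$, the value $g=1$ gives $K/n\approx0.38$ and $\alpha_0\approx0.55$, so nearly half the amplitude is lost.

## V. Fitting with leave-one-out weights

Unlike the factor in [4], $\alpha$ depends on an unknown distribution. Without symmetry, the bias need not be a factor at all. We therefore use a correction that requires no knowledge of the distribution.

Let $\tau=\ell^T\theta$, with $\ell\ne0$, be the parameter of interest. Its ideal variance is $V/n$, where $V=\ell^T\mathcal I^{-1}\ell$. Let $S_{(i)}$ be the sample covariance without record $i$. Fit each record with weights from the others, and average:

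$$
t_i=\ell^T\bigl(A^TS_{(i)}^{-1}A\bigr)^{-1}A^TS_{(i)}^{-1}Y_i,\qquad\tilde\tau=\frac1n\sum_it_i. \tag{9}
$$

### A. Error-bars

The $t_i$ are dependent, because each record enters the weights of all the others. Let $t_i^{(j)}$ be $t_i$ with record $j$ also removed from the weights, and define

$$
\hat\sigma^2=\frac1n\sum_i(t_i-\tilde\tau)^2+\frac1n\sum_{i\ne j}\bigl(t_i-t_i^{(j)}\bigr)\bigl(t_j-t_j^{(i)}\bigr). \tag{10}
$$

All the inverses needed follow from a single one by rank-one updates.

**Theorem 2.** *Assume (H1)–(H3) and $\mu=A\theta$, with any $m\le K$. Let $\sigma^2=n\operatorname{Var}\tilde\tau$.*

*(a) $\langle\tilde\tau\rangle=\tau$, and $V\le\sigma^2\le(1+CK/n)V$.*

*(b) The Wasserstein distance between $\sqrt n(\tilde\tau-\tau)/\sigma$ and a standard normal variable is at most $Cn^{-1/4}$.*

*(c) $\langle|\hat\sigma^2/\sigma^2-1|\rangle\le Cn^{-1/4}$.*

*(d) If $Y$ is Gaussian, then $\sigma^2=\dfrac{nV}{n-K+m}\,[1+O(n^{-1/2})]$.*

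The proof is in Appendices D and E. By (b) and (c), the interval $\tilde\tau\pm1.96\sqrt{|\hat\sigma^2|/n}$ has asymptotic coverage 95%, uniformly over the laws considered. By (a), the ideal precision is reached whenever $K/n\to0$.

For Gaussian records the ordinary fit has $n$ times its variance equal to $V(n-2)/(n-2-K+m)$ [11]. So by (d), the protection against skewness costs nothing asymptotically in that case.

In a nonlinear model $f(\theta)$, a proposed value $\theta_0$ can be tested by applying Theorem 2 to the records $Y_i-f(\theta_0)$, with $A=\partial_\theta f(\theta_0)$ of full rank. Under the hypothesis these records obey the linear model with parameter zero.

### B. Comparison with fixed weights

If some fixed weights, such as equal ones, happen to be nearly ideal, they can beat $\tilde\tau$. The data can decide this.

Let $y_i$ be the fit of record $i$ with any non-random positive definite weight matrix, and let $V_0=\operatorname{Var}y_i$. For $0\le\lambda\le1$, let $\tilde\tau(\lambda)$ be the average of $(1-\lambda)t_i+\lambda y_i$. Let $\hat\sigma^2(\lambda)$ be Eq. (10) for these values, with $y_i^{(j)}=y_i$, and let $\hat\lambda$ minimize it.

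**Corollary 2.** *Under the assumptions of Theorem 2, $\sqrt n\,[\tilde\tau(\hat\lambda)-\tau]/\sigma_*$ tends to the standard normal law, and $\hat\sigma^2(\hat\lambda)/\sigma_*^2\to1$ in probability. Here*

$$
\sigma_*^2=\min_{0\le\lambda\le1}n\operatorname{Var}\tilde\tau(\lambda)\le\min(\sigma^2,V_0).
$$

Asymptotically, then, one need not choose between equal and estimated weights as in [5]. The combined estimator is not claimed to be exactly unbiased.

### C. Does the model fit?

By Eq. (4), the minimum of $\chi^2$ responds to the distance of the model from $\mu_\nu$. To test the distance from $\mu$, choose a $K\times(K-m)$ matrix $B$ of full rank with $B^TA=0$. Put $z_i=B^TY_i$ and

$$
J=\sum_iJ_i,\qquad J_i=\sum_{j\ne i}z_i^T\Bigl(\sum_{k\ne i,j}z_kz_k^T\Bigr)^{-1}z_j. \tag{11}
$$

The result does not depend on the choice of $B$. Similar deletions have been used with constant or diagonal weights [23]. Let $\hat\sigma_J^2$ be Eq. (10) with $J_i$ in place of $t_i$, where $J_i^{(j)}$ is $J_i$ computed without record $j$.

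**Theorem 3.** *Assume (H1)–(H3) and $K-m\ge\eta n$. Let $\Lambda^2=\min_\theta(\mu-A\theta)^T\Sigma^{-1}(\mu-A\theta)$. If $\Lambda=0$, then $J/\sqrt{n|\hat\sigma_J^2|}$ tends to the standard normal law. If $\sqrt n\,\Lambda^2\to\infty$, it tends to $+\infty$ in probability.*

The proof is in Appendix F. The second condition is also the one needed by the $\chi^2$ test for Gaussian records with *known* covariance.

## VI. Summary and conclusion

The following statements hold under (H1)–(H3).

1. A correlated linear fit with a fixed number of parameters follows the Student center $\mu_\nu$, with $\nu=n-K$, to within a bounded number of ideal error-bars.
2. To this accuracy, symmetry confines the bias to the amplitude. For second moments of elliptical signals the factor is Eq. (7), and it is below one.
3. For linear models, Eqs. (9) and (10) give an unbiased, asymptotically normal estimate with consistent error-bars, however skewed or correlated the entries of a record are within (H1) and (H2).
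4. A data-driven combination with any fixed-weight fit is asymptotically at least as precise as either.
5. Equation (11) tests a linear model when $K-m$ is proportional to $n$.
6. The assumptions exclude discrete data, power-law tails and $K\ge n$. The constants have not been optimized, and accuracy at small $n$ has not been studied.

## Appendix A: Estimates for leave-one-out statistics

In the appendices, $x\in\mathbb R^d$, with $d\le K+1$, is an affine image of $Y$ that satisfies $\langle xx^T\rangle=I$. Put $\tilde x=x-\langle x\rangle$, so that $|\langle x\rangle|\le1$ and $\langle\tilde x\tilde x^T\rangle\preceq I$. Put $G=(\sum_ix_ix_i^T)^{-1}$.

A superscript $(k)$ means that a quantity is computed without record $k$, and $\Delta_kZ=Z-Z^{(k)}$. Explicit factors of $n$ are left unchanged. The estimates below also hold, with the same proofs, for subsamples. At most five records are ever missing.

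Besides Hölder's inequality we use two rules.

**(R1)** We have $|x|=O(\sqrt d)$. If a random vector $a$ is independent of record $k$ and $|a|=O(s)$, then $a^Tx_k$ and $a^T\tilde x_k$ are $O(s)$. This follows from (H1), by Minkowski's inequality and by conditioning.

**(R2)** If $\Delta_kZ=O(s)$ for every $k$, then $Z-\langle Z\rangle=O(s\sqrt n)$. Indeed, the $k$th martingale difference of $Z$ has $q$-norm at most $2\|\Delta_kZ\|_q$, and Burkholder's inequality applies.

**Lemma 1.** $\|G\|=O(1/n)$.

For $n$ above a sufficiently large multiple of $d$ this is in [24]. We reach every ratio below one by sample compression [25].

*Proof.* Let the sample size be $n'\ge n-5$, and put $k=\lfloor(n'-d)/2\rfloor\ge\eta n/3$. Suppose that a unit vector $a$ has $\sum_i(a^Tx_i)^2\le k\epsilon^2$. Then $|a^Tx_i|\le\epsilon$ for at least $d+k$ indices.

By (H2), any $d$ of the $x_i$ are almost surely linearly independent. So these inequalities define a bounded polytope that contains $a$, and it has a vertex $a_*$ with $|a_*|\ge1$. This vertex solves $a_*^Tx_i=\pm\epsilon$ for $d$ indices, and satisfies $|a_*^Tx_i|\le\epsilon$ for $k$ others.

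There are at most $4^n$ choices of these indices and signs. Given a choice and the $d$ defining records, $a_*$ is fixed. If $|a_*|\ge1$, the $k$ other inequalities hold with probability at most $(L\epsilon^\gamma)^k$. Hence

$$
\Pr\bigl(k\|G\|\ge\epsilon^{-2}\bigr)\le\bigl(4^{3/\eta}L\epsilon^\gamma\bigr)^k.
$$

Integrating this tail bounds $k\|G\|$ in $q$-norm once $\gamma k\ge4q$. ∎

The Sherman–Morrison formula reads

$$
\Delta_kG=-\frac{G^{(k)}x_kx_k^TG^{(k)}}{1+x_k^TG^{(k)}x_k},\qquad Gx_k=\frac{G^{(k)}x_k}{1+x_k^TG^{(k)}x_k}. \tag{A1}
$$

By Lemma 1 and (R1), for $i\ne k$,

$$
|G^{(k)}x_k|=O(\sqrt d/n)=O(n^{-1/2}),\qquad x_i^TG^{(ik)}x_k=O(n^{-1/2}). \tag{A2}
$$

Call a vector statistic $a$ *stable of size $s$* if $|a|=O(s)$ and $|\Delta_ka|=O(s/\sqrt n)$ for every $k$, also after one record has been deleted.

**Lemma 2.** *Let $\epsilon_i$ be statistics with $\epsilon_i=O(s)$ and $\Delta_k\epsilon_i=O(s/\sqrt n)$ for $k\ne i$, also on subsamples. Then $a=G\sum_ix_i\epsilon_i$ is stable of size $s$.*

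*Proof.* The matrix with columns $Gx_i$, times its transpose, equals $G$. So $|G\sum_ix_i\kappa_i|^2\le\|G\|\sum_i\kappa_i^2$ for any numbers $\kappa_i$, and $|a|=O(s)$.

Multiplication by $G^{-1}$ shows that $\Delta_ka=G\sum_ix_i\kappa_i$, with $\kappa_i=\Delta_k\epsilon_i$ for $i\ne k$ and $\kappa_k=\epsilon_k-x_k^Ta^{(k)}$. By (R1), $\sum_i\kappa_i^2=O(s^2)$. ∎

**Lemma 3.** *Let $\zeta_j$ and $\zeta_j^{(k)}$, $k\ne j$, be square integrable with mean zero given all records except the $j$th. Suppose that $\zeta_j^{(k)}$ does not depend on record $k$. Then*

$$
\Bigl\langle\Bigl(\sum_j\zeta_j\Bigr)^2\Bigr\rangle=\sum_j\langle\zeta_j^2\rangle+\sum_{j\ne k}\langle\Delta_k\zeta_j\,\Delta_j\zeta_k\rangle. \tag{A3}
$$

*In particular, if $a$ is stable of size $s$, then $\|\sum_j\tilde x_j^Ta^{(j)}\|_2\le Cs\sqrt n$. Stability is needed only under deletion of records in the range of the sum.*

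*Proof.* Each of $\zeta_j^{(k)}\zeta_k$, $\zeta_j\zeta_k^{(j)}$ and $\zeta_j^{(k)}\zeta_k^{(j)}$ has one factor that is centered in a record on which the other does not depend. All three have mean zero, which gives (A3). For $\zeta_j=\tilde x_j^Ta^{(j)}$, both sums on the right are at most $Cns^2$ in absolute value. ∎

## Appendix B: Proof of Theorem 1

By affine equivariance we may take $\mu=0$ and $\Sigma=I$. Put $x=(1,Y)$ and

$$
\mathcal M(\mu,\Sigma)=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix}.
$$

For general arguments, block inversion gives

$$
(1,f)^T\mathcal M^{-1}(1,f)=1+(f-\mu)^T\Sigma^{-1}(f-\mu),\qquad(0,a)^T\mathcal M^{-1}(1,f)=a^T\Sigma^{-1}(f-\mu). \tag{B1}
$$

Note that $G^{-1}=n\mathcal M(\bar Y,S)$.

**1. Equation (3) as a fixed point.** Following [22], we rewrite Eq. (3) as an equation for one positive definite matrix:

$$
\Gamma^{-1}=\Psi(\Gamma),\qquad\Psi(\Gamma)=n\Bigl\langle\frac{xx^T}{1+x^T\Gamma x}\Bigr\rangle. \tag{B2}
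$$

Given a solution of (3), a trace gives $\langle w\delta^2\rangle=K$. Since $w(\nu+\delta^2)=n$, we get $\langle w\rangle=1$. Put

$$
\Gamma^{-1}=(\nu-1)\langle wxx^T\rangle=(\nu-1)\mathcal M(\mu_\nu,\Sigma_\nu). \tag{B3}
$$

By (B1), $n/(1+x^T\Gamma x)=(\nu-1)w$, so (B2) holds.

Conversely, given (B2), define $w$ by this last identity. The trace of $\Gamma\Psi(\Gamma)=I$ gives $\langle w\rangle=1$. Then (B3) defines $\mu_\nu$ and $\Sigma_\nu$, and (B1) shows that they solve (3).

**2. Uniqueness.** The map $\Psi$ reverses the order of positive matrices. With $Q=x^T\Gamma x$ and $t>0$,

$$
t\Psi(t\Gamma)-\Psi(\Gamma)=(t-1)\,n\Bigl\langle\frac{xx^T}{(1+Q)(1+tQ)}\Bigr\rangle. \tag{B4}
$$

Let $\Gamma$ and $\Gamma'$ be solutions, and let $t$ be the least number with $\Gamma'\preceq t\Gamma$. If $t>1$, then $\Gamma'^{-1}\succeq\Psi(t\Gamma)\succ(t\Gamma)^{-1}$, which contradicts minimality. So $\Gamma'\preceq\Gamma$, and by symmetry the two are equal.

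**3. An approximate solution.** Let $H=\langle G^{(1)}\rangle$, and let $a,a'$ be non-random unit vectors. By (A1) and (R1), $a^T\Delta_kG\,a'=O(n^{-2})$. Together with (R2), this gives

$$
a^T(G-H)a'=O(n^{-3/2}), \tag{B5}
$$

also for subsamples. Conditioning on $x_1$ then shows that $x_1^T(G^{(1)}-H)x_1=O(n^{-1/2})$.

Take expectations in $I=\sum_ix_ix_i^TG$ and use (A1):

$$
a^Ta'=\Bigl\langle\frac{n\,(a^Tx_1)(x_1^TG^{(1)}a')}{1+x_1^TG^{(1)}x_1}\Bigr\rangle.
$$

The numerator is $O(1)$. Replacing $G^{(1)}$ by $H$ in the denominator therefore costs at most $Cn^{-1/2}$. By independence, the result is $a^T\Psi(H)Ha'$. Thus $\|I-\Psi(H)H\|\le\epsilon$, where $\epsilon=Cn^{-1/2}$. As $\Psi(H)H$ is similar to $H^{1/2}\Psi(H)H^{1/2}$,

$$
(1-\epsilon)H^{-1}\preceq\Psi(H)\preceq(1+\epsilon)H^{-1}. \tag{B6}
$$

**4. An exact solution nearby.** We use monotone iteration, as in [26]. Now let $Q=x^THx$, which is $O(1)$. For unit $a$, the Cauchy–Schwarz inequality gives

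$$
1\le\Bigl\langle\frac{(a^Tx)^2}{(1+2Q)^2}\Bigr\rangle\bigl\langle(a^Tx)^2(1+2Q)^2\bigr\rangle,
$$

and the second factor is bounded. So for $\Gamma=H$ and $t\le2$, the matrix that multiplies $t-1$ in (B4) is at least $cnI\succeq c\Psi(H)$.

Put $t_\pm=1\pm2\epsilon/c$. Equations (B4) and (B6) give

$$
t_+\Psi(t_+H)\succeq(1+2\epsilon)(1-\epsilon)H^{-1}\succeq H^{-1},\qquad t_-\Psi(t_-H)\preceq(1-2\epsilon)(1+\epsilon)H^{-1}\preceq H^{-1}.
$$

The map $\Gamma\mapsto\Psi(\Gamma)^{-1}$ is continuous and preserves order. Its iterates from $t_-H$ increase and stay below $t_+H$, so they converge to a solution $\Gamma$ with $\|\Gamma-H\|\le Cn^{-3/2}$. Since also $\Psi\preceq nI$, we obtain

$$
I\preceq n\Gamma\preceq CI,\qquad a^T(G-\Gamma)a'=O(n^{-3/2}). \tag{B7}
$$

Taking $a=a'$ parallel to $(1,f)$, and using (B1) and (B3), proves Eq. (4).

**5. The fitted parameters.** We may take $\theta=0$ and $A^TA=I$. The vector $(1,A\theta_\nu)$ minimizes the quadratic form of $\Gamma$ over the model. Comparison with $(1,0)$ and (B7) show that its length is bounded. Now

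$$
\hat\theta-\theta_\nu=-(A^TS^{-1}A)^{-1}A^TS^{-1}(A\theta_\nu-\bar Y).
$$

By (B1), the components of $A^TS^{-1}(A\theta_\nu-\bar Y)$ are $n(0,A_j)^TG(1,A\theta_\nu)$, where $A_j$ are the columns of $A$. They vanish if $G$ is replaced by $\Gamma$, so they are $O(n^{-1/2})$. Finally $(A^TS^{-1}A)^{-1}\preceq A^TSA$, and the trace of the latter is $O(m)$. This proves Eq. (5). ∎

## Appendix C: The amplitude factor for elliptical signals

**The assumptions for log-concave intensity.** Write $U=N/|N|$, with $N$ standard Gaussian, and put $\kappa=|N|^2/p$. Then $\kappa$ is independent of $Y$, with $\langle\kappa\rangle=1$ and $\langle\kappa^2\rangle\le2$.

Let $h$ be affine in $Y$ with $\|h\|_2=1$. The product $h\kappa$ is a polynomial of degree at most three in the log-concave vector $(r,N)$, and $1\le\|h\kappa\|_2\le\sqrt2$. Moreover $\|h\|_q\le\|h\kappa\|_q$ and $\Pr(|h|\le\epsilon)\le2\Pr(|h\kappa|\le2\epsilon)$. So (H1) and (H2) follow from [21].

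**Proof of Corollary 1.** After a linear change of variables, the record is $(r,\,r(pUU^T-I))$. Its second part is a traceless symmetric matrix whose norm is a constant times $r$.

The orthogonal group acts irreducibly and nontrivially on such matrices. Hence $\mu=(1,0)$ and $\mu_\nu=(\alpha,0)$, and both $\Sigma$ and $\Sigma_\nu$ are block diagonal with scalar blocks. This gives $|\theta|_{\mathcal I}^2=\mu^T\Sigma^{-1}\mu=\sigma_r^{-2}$, and

$$
\delta^2(Y)=\frac{(r-\alpha)^2}{s_1}+\nu g_1r^2
$$

for some numbers $s_1,g_1>0$.

By (B3) and (B7), $\Sigma_\nu\succeq c\Sigma$ and $|\alpha-1|\le C\sigma_r$. So the first term is $O(1)$ and $\langle\delta^2\rangle\le CK$, whence $g_1\le C$. With $\phi_g=1/(1+gr^2)$ we obtain

$$
w=\frac n\nu\,\phi_{g_1}+O(1/n),\qquad\langle\phi_{g_1}\rangle=\frac\nu n+O(1/n).
$$

The number $g$ in Eq. (7) solves $\langle\phi_g\rangle=\nu/n\ge\eta$. Since $r$ is linear in $Y$, (H2) shows that $g$ exists and is bounded. Also $r=O(1)$, by (H1) and $\|r\|_2\le\|r\|_1^{1/3}\|r\|_4^{2/3}$.

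By the Cauchy–Schwarz inequality,

$$
-\partial_g\langle\phi_g\rangle=\langle r^2\phi_g^2\rangle\ge1/\langle\phi_g^{-2}\rangle\ge c
$$

on bounded ranges of $g$. So $g_1-g=O(1/n)$, and $w=\phi_g/\langle\phi_g\rangle+O(1/n)$. Therefore

$$
\alpha-1=\langle w(r-1)\rangle=\alpha_0-1+O(\sigma_r/n).
$$

Thus $|(\alpha-\alpha_0)\theta|_{\mathcal I}=O(1/n)$, and Eqs. (5) and (6) give the first claim. We have $\alpha_0<1$ because $\phi_g$ decreases strictly in $r$.

Finally, $|\partial_r^2\phi_g|\le2g$ and $\langle|r-1|^3\rangle\le C\sigma_r^3$. Expansion around $r=1$ gives

$$
\langle\phi_g\rangle=\frac1{1+g}+O(g\sigma_r^2),\qquad\langle(r-1)\phi_g\rangle=-\frac{2g\sigma_r^2}{(1+g)^2}+O(g\sigma_r^3).
$$

As $K/n=1-\langle\phi_g\rangle$, Eq. (8) follows. ∎

## Appendix D: A central limit theorem for leave-one-out sums

Let $h$ and $v$ be functions of one record, not necessarily affine, with $h,v=O(1)$ and $\langle h\rangle=0$. Define

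$$
b=G\sum_ix_iv_i,\qquad\psi_i=h_i-\tilde x_i^Tb^{(i)},\qquad F=\frac1{\sqrt n}\sum_i\psi_i,\qquad\sigma_F^2=\langle F^2\rangle,
$$

$$
T_1=\frac1n\sum_i\psi_i^2,\qquad T_2=\frac1n\sum_{i\ne j}\Delta_j\psi_i\,\Delta_i\psi_j.
$$

**Proposition.** *We have $\sigma_F\le C$ and $\|T_1+T_2-\sigma_F^2\|_2\le Cn^{-1/4}$. If $\sigma_F\ge c$, the Wasserstein distance of $F/\sigma_F$ from the standard normal law is at most $Cn^{-1/4}$.*

We use Stein's method, perturbing one record at a time [27].

**1. Preliminary bounds.** By Lemma 2, $b$ is stable of size 1. Put $e_i=v_i-x_i^Tb^{(i)}$. By (R1), $\psi_i$ and $e_i$ are $O(1)$, while $\Delta_k\psi_i$ and $\Delta_ke_i$ are $O(n^{-1/2})$ for $k\ne i$. Lemma 3 gives $\sigma_F^2=\langle T_1+T_2\rangle\le C$.

For a fresh record $Y$, independent of the sample, put

$$
\rho(Y)=\frac{v-x^Tb}{1+x^TGx}=O(1).
$$

The normal equations and (A1) give

$$
\Delta_kb=Gx_ke_k=G^{(k)}x_k\,\rho^{(k)}(Y_k). \tag{D1}
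$$

This vector has length $O(n^{-1/2})$, but it is much smaller in any direction chosen without record $k$. By (R1),

$$
a^T\Delta_kb=O(1/n)\quad\text{if $|a|=O(1)$ and $a$ depends only on the other records.} \tag{D2}
$$

Since $|x^T\Delta_kG\,x|\le(x^TG^{(k)}x_k)^2=O(1/n)$, we also have

$$
\Delta_k\rho(Y)=-\frac{x^T\Delta_kb}{1+x^TG^{(k)}x}+O(1/n)=O(n^{-1/2}). \tag{D3}
$$

**2. Two averages over a fresh record concentrate.** Let $\langle\cdot\rangle'$ average over the fresh record only. Put

$$
\Phi_1=\langle(h-\tilde x^Tb)^2\rangle',\qquad\Phi_2=n\operatorname{tr}(GWGW),\qquad W=\langle\rho\,xx^T\rangle'.
$$

We show that $\Delta_k\Phi_1$ and $\Delta_k\Phi_2$ are $O(1/n)$. We use that, for any scalar $\varphi$, the vectors $\langle\varphi x\rangle'$ and $\langle\varphi\tilde x\rangle'$ have length at most $(\langle\varphi^2\rangle')^{1/2}$.

For $\Phi_1$, take $a=\langle(h-\tilde x^Tb^{(k)})\tilde x\rangle'$. By (D2),

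$$
\Delta_k\Phi_1=-2a^T\Delta_kb+\langle(\tilde x^T\Delta_kb)^2\rangle'=O(1/n).
$$

For $\Phi_2$, (H1) and (D3) give $\|W\|=O(1)$ and $\|\Delta_kW\|=O(n^{-1/2})$. First replace $G$ by $G^{(k)}$. By (A1) and (A2), this changes $\Phi_2$ by at most

$$
2n\,|G^{(k)}x_k|^2\,\|W\|^2\,\|G^{(k)}\|=O(1/n).
$$

Then replace $W$ by $W^{(k)}$. The difference is

$$
2\langle\varphi\,\Delta_k\rho\rangle'+n\operatorname{tr}\bigl[(G^{(k)}\Delta_kW)^2\bigr],\qquad\varphi=n\,x^TG^{(k)}W^{(k)}G^{(k)}x=O(1).
$$

The trace term is at most $nd\,\|G^{(k)}\|^2\|\Delta_kW\|^2=O(1/n)$. By (D3), the first term equals $-2a^T\Delta_kb+O(1/n)$, now with $a=\langle\varphi x/(1+x^TG^{(k)}x)\rangle'$. This vector does not involve record $k$, so (D2) applies.

Rule (R2) now gives $\operatorname{Var}\Phi_1+\operatorname{Var}\Phi_2\le C/n$.

**3. $T_1$ and $T_2$ concentrate.** By (D1), $T_2=n^{-2}\sum_{i\ne j}\Pi_{ij}$, where

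$$
\Pi_{ij}=n\,(\tilde x_i^TG^{(ij)}x_j)(\tilde x_j^TG^{(ij)}x_i)\,\rho^{(ij)}(Y_i)\,\rho^{(ij)}(Y_j)=O(1). \tag{D4}
$$

Exchangeability gives

$$
\operatorname{Var}T_1\le\frac Cn+|\operatorname{Cov}(\psi_1^2,\psi_3^2)|,\qquad\operatorname{Var}T_2\le\frac Cn+|\operatorname{Cov}(\Pi_{12},\Pi_{34})|.
$$

Let a star denote deletion of records 1 to 4. We have $\langle x\rangle^TG^{(12)}x_2=O(1/n)$ by (R1). Each further deletion changes $x_1^TG^{(12)}x_2$ by $O(1/n)$, by (A1) and (A2). With (D3), it follows that

$$
\psi_1^2=(h_1-\tilde x_1^Tb^*)^2+O(n^{-1/2}),\qquad\Pi_{12}=n(x_1^TG^*x_2)^2\rho^*(Y_1)\rho^*(Y_2)+O(n^{-1/2}).
$$

The same holds for $\psi_3^2$ and $\Pi_{34}$.

Given records $5,\dots,n$, the leading terms for the indices $1,2$ are independent of those for $3,4$. Their conditional means are $\Phi_1^*$ and $\Phi_2^*$. Their covariances are therefore $\operatorname{Var}\Phi_1^*$ and $\operatorname{Var}\Phi_2^*$. By Step 2, $\operatorname{Var}T_1$ and $\operatorname{Var}T_2$ are at most $Cn^{-1/2}$. This proves the first claim.

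**4. The influence of one record.** Put $D_i=\psi_i+\sum_{j\ne i}\Delta_i\psi_j$. Then $F-D_i/\sqrt n=n^{-1/2}\sum_{j\ne i}\psi_j^{(i)}$ does not depend on record $i$.

The sum in $D_i$ equals $-\sum_{j\ne i}\tilde x_j^Ta^{(j)}$, with $a=\Delta_ib=G^{(i)}x_i\,\rho^{(i)}(Y_i)$. Here $|a|=O(n^{-1/2})$. For $k\ne i$, Eqs. (A1), (A2) and (D3) give

$$
|\Delta_ka|\le|G^{(ik)}x_k|\,|x_k^TG^{(ik)}x_i|\,|\rho^{(i)}(Y_i)|+|G^{(ik)}x_i|\,|\Delta_k\rho^{(i)}(Y_i)|=O(1/n).
$$

Lemma 3 with $s=n^{-1/2}$ yields $\|D_i\|_2\le C$.

Next, insert $\psi_i=\Delta_j\psi_i+\psi_i^{(j)}$ in the terms with $j\ne i$ to obtain

$$
T\equiv\frac1n\sum_i\psi_iD_i=T_1+T_2-\frac1n\sum_j\tilde x_j^T\omega^{(j)},\qquad\omega=\sum_i\psi_i\Delta_ib=G\sum_ix_ie_i\psi_i.
$$

By Lemma 2, $\omega$ is stable of size 1. By Lemma 3, the last term in $T$ has 2-norm at most $Cn^{-1/2}$. Thus $\|T-\sigma_F^2\|_2\le Cn^{-1/4}$.

**5. Stein's identity.** Let $f$ have bounded first and second derivatives. Since $\psi_i$ has mean zero given the other records,

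$$
\langle Ff(F)\rangle=\frac1{\sqrt n}\sum_i\bigl\langle\psi_i\,[f(F)-f(F-D_i/\sqrt n)]\bigr\rangle.
$$

For every real $t$, we have $|f(F)-f(F-t)-tf'(F)|\le C\min(|t|,t^2)\le C|t|^{3/2}$. Hence

$$
|\langle Ff(F)\rangle-\langle Tf'(F)\rangle|\le Cn^{-1/4}\|\psi_1\|_4\|D_1\|_2^{3/2}\le Cn^{-1/4}.
$$

By Step 4, $|\langle Ff(F)-\sigma_F^2f'(F)\rangle|\le Cn^{-1/4}$, where $C$ depends on the bounds for $f'$ and $f''$.

The Wasserstein distance of a variable $Z$ from the standard normal law is at most the supremum of $|\langle Zf(Z)-f'(Z)\rangle|$ over $f$ with $|f'|,|f''|\le2$ [27]. Taking $Z=F/\sigma_F$ completes the proof. ∎

## Appendix E: Error-bars for the leave-one-out fit

**Proof of Theorem 2.** Scale $\ell$ so that $V=1$. Choose $B$ as in Section V C, with $B^T\Sigma B=I$, and put

$$
z=B^TY,\qquad u=\ell^T\mathcal I^{-1}A^T\Sigma^{-1}(Y-\mu),\qquad x=(1,z).
$$

Then $\langle xx^T\rangle=I$, $\langle xu\rangle=0$, $\langle u^2\rangle=1$, $\tilde x=(0,z)$ and $d=K-m+1$.

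The vector $S^{-1}A(A^TS^{-1}A)^{-1}\ell$ minimizes $a^TSa$ subject to $A^Ta=\ell$. The vectors that obey this constraint are $a=\Sigma^{-1}A\mathcal I^{-1}\ell-B\beta$, and for them $a^TY=\tau+u-\beta^Tz$. The minimizing $\beta$ is therefore the slope in the least-squares regression of $u$ on $(1,z)$. Applying this to $S_{(i)}$ gives

$$
t_i-\tau=u_i-\tilde x_i^Tb^{(i)},\qquad b=G\sum_ix_iu_i.
$$

This is $\psi_i$ of Appendix D, with $h=v=u$.

*(a)* Each $\psi_i$ is integrable and has mean zero. Also $\langle u_j\,\tilde x_i^Tb^{(i)}\rangle=0$ for all $i$ and $j$, because $\langle\tilde x\rangle=\langle u\tilde x\rangle=0$. So

$$
\sigma^2=1+\frac1n\Bigl\langle\Bigl(\sum_i\tilde x_i^Tb^{(i)}\Bigr)^2\Bigr\rangle\ge1.
$$

Each coordinate of $\sum_ix_iu_i$ has mean zero and is $O(\sqrt n)$ by (R2). Hence $|b|=O(\sqrt{d/n})$. By (D1) and (A2), $|\Delta_kb|=O(\sqrt d/n)$. Thus $b$ is stable of size $\sqrt{d/n}$, and Lemma 3 gives $\sigma^2\le1+Cd/n$.

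*(b), (c)* These follow from the Proposition, since $\sigma_F=\sigma\ge1$ and $\hat\sigma^2=T_1+T_2-F^2/n$.

*(d)* For Gaussian records, $u$ is independent of $z$. The mean of an inverse Wishart matrix gives

$$
\langle T_1\rangle=1+\frac{K-m}{n-K+m-3}.
$$

Given all the $z_i$, the product $(u_1-x_1^Tb^{(12)})(u_2-x_2^Tb^{(12)})$ has mean $x_1^TG^{(12)}x_2=O(n^{-1/2})$. So $\langle T_2\rangle=O(n^{-1/2})$ by (D4). ∎

**Proof of Corollary 2.** Keep $V=1$, and put $\sigma^2(\lambda)=n\operatorname{Var}\tilde\tau(\lambda)$. As above, $y-\tau=u-\beta_0^Tz$ for a non-random $\beta_0$. The orthogonality used in (a) gives $\sigma(\lambda)\ge1$. The triangle inequality then gives

$$
\lambda\sqrt{V_0}\le\sigma(\lambda)+\sigma(0)\le C\sigma(\lambda). \tag{E1}
$$

Both $\hat\sigma^2(\lambda)$ and $\sigma^2(\lambda)$ are quadratic forms in $(p_1,p_2)=(1-\lambda,\lambda\sqrt{V_0})$. They correspond to $h=p_1u+p_2(y-\tau)/\sqrt{V_0}$ and $v=p_1u$ in Appendix D.

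Apply the Proposition at the three points $(1,0)$, $(0,1)$ and $(1,1)$. It shows that the differences between the coefficients of the two forms tend to zero in probability. With (E1), we get $\sup_\lambda|\hat\sigma^2(\lambda)/\sigma^2(\lambda)-1|\to0$ in probability.

Let $\lambda_*$ minimize $\sigma^2(\lambda)$ on $[0,1]$. This function is a quadratic with leading coefficient $\kappa=n\operatorname{Var}(\bar y-\tilde\tau)$. Since $1\le\sigma_*\le C$,

$$
\kappa(\hat\lambda-\lambda_*)^2\le\sigma^2(\hat\lambda)-\sigma_*^2\to0
$$

in probability. As $\bar y-\tilde\tau$ has mean zero, it follows that $\sqrt n\,[\tilde\tau(\hat\lambda)-\tilde\tau(\lambda_*)]\to0$ in probability. By (E1), $h$ and $v$ are $O(1)$ at $\lambda_*$, so the Proposition gives the normal limit. ∎

## Appendix F: Distribution of the goodness-of-fit statistic

Choose $B$ so that $x=z$ satisfies $\langle xx^T\rangle=I$. Now $d=K-m$, and

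$$
|\langle x\rangle|^2=\frac{\Lambda^2}{1+\Lambda^2},
$$

because $\Lambda^2=\mu^TB(B^T\Sigma B)^{-1}B^T\mu$. We have $J_i=x_i^Ta^{(i)}$, where by (A1)

$$
a=\sum_jG^{(j)}x_j=G\sum_jx_j\bigl(1+x_j^TG^{(j)}x_j\bigr).
$$

Let $H=\langle G^{(1)}\rangle$, and split this vector as $a=b+a'$. Here $b$ is as in Appendix D with $v=1+x^THx=O(1)$, and

$$
a'=G\sum_jx_j\epsilon_j,\qquad\epsilon_j=x_j^T(G^{(j)}-H)x_j.
$$

The proof of (B5) applies to the present $x$, so $\epsilon_j=O(n^{-1/2})$. By (A1) and (A2), $\Delta_k\epsilon_j=O(1/n)$. Lemma 2 shows that $a'$ is stable of size $n^{-1/2}$.

**Correct model.** Here $\tilde x=x$. Take $h=0$ in Appendix D, so that $J_i=-\psi_i+x_i^Ta'^{(i)}$. By Lemma 3, the last terms contribute at most $C$ in 2-norm to $J$. They change each $J_i$ by $O(n^{-1/2})$ and each $\Delta_jJ_i$ by $O(1/n)$. Therefore $J/\sqrt n+F\to0$ and $\hat\sigma_J^2-T_1-T_2\to0$ in probability.

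It remains to show that $\sigma_F\ge c$. By (D4), $\langle\Pi_{12}\rangle=\langle\Phi_2^{(12)}\rangle$. This is non-negative, since $\operatorname{tr}(GWGW)=\operatorname{tr}[(G^{1/2}WG^{1/2})^2]$. Hence $\sigma_F^2\ge\langle T_1\rangle=\langle|b^{(1)}|^2\rangle$.

Terms with unequal indices vanish in the next expectation, and Jensen's inequality gives

$$
\Bigl\langle a^T\sum_ix_i\Bigr\rangle=n\langle\operatorname{tr}G^{(1)}\rangle\ge d.
$$

Since $\langle|\sum_ix_i|^2\rangle=nd$, we get $\langle|a|^2\rangle\ge d/n\ge\eta$. As $|a-b^{(1)}|=O(n^{-1/2})$, we have $\sigma_F\ge c$. The Proposition now proves the first claim of Theorem 3.

**Incorrect model.** By Jensen's inequality for the matrix inverse,

$$
\langle J\rangle=n(n-1)\,\langle x\rangle^T\langle G^{(12)}\rangle\langle x\rangle\ge\frac{n\Lambda^2}{1+\Lambda^2}.
$$

Write $J=\sum_i\tilde x_i^Ta^{(i)}+\sum_i\langle x\rangle^Ta^{(i)}$. The first sum has 2-norm at most $C\sqrt n$, by Lemma 3. By (D2) and the stability of $a'$, we have $\langle x\rangle^T\Delta_ka=O(1/n)$. So by (R2), each term of the second sum has standard deviation at most $Cn^{-1/2}$. Thus $\operatorname{Var}J\le Cn$.

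Finally $\hat\sigma_J^2=O(1)$, since $J_i=O(1)$ and $\Delta_jJ_i=O(n^{-1/2})$. Chebyshev's inequality gives the second claim. ∎

## References

[1] C. Michael, Phys. Rev. D **49**, 2616 (1994).

[2] G. Chamberlain, J. Econometrics **18**, 5 (1982).

[3] M. W. Browne, Br. J. Math. Stat. Psychol. **37**, 62 (1984).

[4] S. F. Nørrelykke and H. Flyvbjerg, Rev. Sci. Instrum. **81**, 075103 (2010); arXiv:0906.1708.

[5] J. G. Altonji and L. M. Segal, J. Bus. Econ. Stat. **14**, 353 (1996).

[6] G. D'Agostini, Nucl. Instrum. Methods A **346**, 306 (1994).

[7] W. K. Newey and R. J. Smith, Econometrica **72**, 219 (2004).

[8] R. Koenker and J. A. F. Machado, J. Econometrics **93**, 327 (1999).

[9] F. Portier and J. Segers, J. Appl. Probab. **56**, 1168 (2019).

[10] X. Cheng, A. Sánchez-Becerra, and A. Shephard, *How to weight in moments matching*, working paper (2023).

[11] C. R. Rao, in *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. 1, p. 355 (1967).

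[12] G. M. Pan and W. Zhou, Ann. Appl. Probab. **21**, 1860 (2011).

[13] N. El Karoui, Ann. Statist. **38**, 3487 (2010).

[14] T. Boot and J. W. Ligtenberg, arXiv:2303.07822.

[15] Z. Bai and W. Zhou, Statist. Sinica **18**, 425 (2008).

[16] X. Lu, F. Yang, and Y. Wang, arXiv:2309.02073.

[17] K. Jiang, R. Mukherjee, S. Sen, and P. Sur, arXiv:2205.10198.

[18] I. M. Johnstone, Y. Wu, and R. Xie, arXiv:2608.01590.

[19] G. Kézdi, J. Hahn, and G. Solon, Econ. Lett. **76**, 35 (2002).

[20] C. Niu, Z. Liao, Z. Ling, and M. W. Mahoney, arXiv:2502.13583.

[21] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).

[22] J. T. Kent and D. E. Tyler, Ann. Statist. **19**, 2102 (1991).

[23] S. X. Chen and Y.-L. Qin, Ann. Statist. **38**, 808 (2010); J. Park and D. N. Ayyala, J. Stat. Plan. Inference **143**, 929 (2013).

[24] J. Mourtada, Ann. Statist. **50**, 2157 (2022).

[25] N. Littlestone and M. K. Warmuth, *Relating data compression and learnability*, technical report (1986).

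[26] R. D. Yates, IEEE J. Sel. Areas Commun. **13**, 1341 (1995).

[27] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method* (Springer, 2011); S. Chatterjee, Ann. Probab. **36**, 1584 (2008).
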